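\documentclass{article}
\usepackage[paperwidth=7in, paperheight=10in, margin=.875in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Hypercontractivity of the Backward Filtering Equation and the Stability of Optimal Filters with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
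\maketitle

\begin{abstract}
The optimal filter of an absolutely regular Markov signal, measured through a square integrable sensor in white noise, is shown to be stable whenever the correlation between the signal noise and the measurement noise is bounded by a constant $\alpha<1$. No ellipticity, smoothness, filtering density or finite dimensionality is required. Stability holds in the mean, uniformly over bounded measurable test functions, for all priors from which the signal converges to equilibrium in total variation. The dependence on the initial state decays exponentially if the signal is geometrically ergodic and the sensor is bounded. The theorem is sharp in two ways. It fails for $\alpha=1$, and for every $0<\alpha<1$ there is a uniformly ergodic signal for which the total variation distance between any two filters stays constant.
\end{abstract}

\section{Introduction}

The aim of this work is to decide when the optimal filter forgets its initial condition if the state and the measurement are driven by correlated noises. The basic example is the system
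\begin{equation}\label{NLF}
\left\{\begin{aligned}
\d U_t&=b(U_t)\,\d t+\rho(U_t)\,\d W^0_t+\tilde\rho(U_t)\,\d B^0_t,\\
\d V_t&=h(U_t)\,\d t+\d B^0_t,
\end{aligned}\right.
\end{equation}
where $W^0$ and $B^0$ are independent Brownian motions and the filter $\pi^\mu_t$ is the conditional law of $U_t$ given $\{V_s:s\le t\}$ when $U_0$ has law $\mu$. The prior is rarely known, and a numerical filter commits a new error at every step, so forgetting is what justifies the use of a filter over long times.

For independent noises the question goes back to Kunita \cite{Kunita} and to Ocone and Pardoux \cite{OP}. Baxendale, Chigansky and Liptser \cite{BCL} found a gap in the classical argument. Van Handel \cite{vH09} then proved that the filter of an absolutely regular signal is stable in total variation, and he showed in \cite{vH12} that a trivial tail $\sigma$-field is not enough. Rates were obtained under further conditions on the model in \cite{AZ,DFMP,KM,Mehta}, among many other papers.

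\smallskip
Less is known for correlated noises. Tong and van Handel \cite{TvH} showed that the natural analogue of van Handel's theorem is false in Budhiraja's discrete time model \cite{Bud}. They proved stability in total variation when the transition kernel of the signal and the measurement is equivalent to a product of two kernels. To our knowledge this is the closest general result. Its hypothesis forces the filter to have a positive density with respect to a measure that does not depend on the measurement. With correlated white noises, however, the joint law of the two paths is singular with respect to the product of its marginals \cite{SGH}. Such a density then has to come from ellipticity or a similar property, and it may not exist.

Our starting point is the work of Bao, Cao and Han \cite{BCH}. They represent the unnormalized filter by a system of forward backward doubly stochastic differential equations (FBDSDEs) whose forward component has the law of the signal and does not see the measurement. The correlation survives only as the coefficient $\tilde\rho/\sigma$ of the unknown $Z$, where $\sigma^2=\rho^2+\tilde\rho^2$. The theory of Pardoux and Peng \cite{PP} applies when the modulus of this coefficient is bounded away from one. In several dimensions the condition reads
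\begin{equation}\label{sub}
\tilde\rho\tilde\rho^*\le\alpha^2(\rho\rho^*+\tilde\rho\tilde\rho^*)\qquad\text{for a constant }\alpha<1 .
\end{equation}
It allows $\rho$ to be arbitrarily degenerate.

\smallskip
In this paper we show that this bound on the correlation is all that the ergodic theory of the filter needs. The signal may be any Markov process on a Polish space. Suppose that it is absolutely regular with invariant law $m$, that $h\in L^2(m)$ and that $\alpha<1$. We prove that
\[
\sup_{|\phi|\le1}\E_\mu\big|\pi^\mu_t(\phi)-\pi^\nu_t(\phi)\big|\longrightarrow0
\]
for all priors $\mu,\nu$ from which the signal converges to $m$ in total variation. We also prove that the filter has exactly one invariant law with barycenter $m$ (Theorem \ref{main}). For bounded $h$, the dependence on the initial state decays exponentially if the signal is geometrically ergodic or hypercontractive (Theorem \ref{exp}).

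The supremum cannot be moved inside the expectation. For every $0<\alpha<1$ we give a delay equation with smooth coefficients to which all these results apply, and for which $\|\pi_t^\mu-\pi_t^\nu\|=\|\mu-\nu\|$ at all times (Theorem \ref{counter}). Thus van Handel's theorem is false as stated for any positive correlation, and no argument that merges the filters in total variation can reach our result. We determine exactly when total variation stability survives (Theorem \ref{TV}).

The proof works with the backward equation, whose solution is a function even when the filters are singular. For $h=0$ this solution is given by Mehler's operator on Wiener space. Nelson's inequality \cite{Nelson} keeps the normalized solution from concentrating, and Borell's reverse inequality \cite{Borell} forces any two solutions to overlap. The use of hypercontractivity to contract information goes back to Ahlswede and G\'acs \cite{AG}. A different backward map is used to study stability in \cite{KM,Mehta}.

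\smallskip
The paper is arranged as follows. Section \ref{sec:pre} describes the model, the backward equation and the two Gaussian inequalities. Section \ref{sec:main} contains the estimates, the stability theorems and the counterexamples. Section \ref{sec:close} gives closing remarks.

\section{Preliminaries}\label{sec:pre}

We first set up the filtering model, and then introduce the operator that solves the backward equation.

\subsection{The optimal filtering problem}

Let $S$ be a Polish space. For $x\in S$ let $\PP_x$ be a law, measurable in $x$, for a c\`adl\`ag process $X$ in $S$ with $X_0=x$ and two continuous processes $W,B$ in $\R^l$. Denote their natural filtration by $\F_t$. The measurement is
\begin{equation}\label{obs}
V_t=\int_0^th(X_s)\,\d s+\alpha W_t+\kappa B_t,\qquad\kappa=\sqrt{1-\alpha^2},
\end{equation}
where $h:S\to\R^l$ is measurable. Put $A_t=\int_0^t|h(X_s)|^2\d s$. The following assumption is in force unless we say otherwise.

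\begin{ass}\label{model}
The constant $\alpha$ lies in $[0,1)$, and the following hold.
\begin{enumerate}
\item[(i)] Under each $\PP_x$, $W$ and $B$ are standard Brownian motions, $B$ is independent of $(X,W)$, and $A_t<\infty$ a.s.\ for all $t$.
\item[(ii)] Given $\F_t$, the process $(X_{t+s},W_{t+s}-W_t,B_{t+s}-B_t)_{s\ge0}$ has law $\PP_{X_t}$.
\item[(iii)] The semigroup $P_t$ of $X$ has an invariant probability $m$, and $h\in L^2(m)$.
\end{enumerate}
\end{ass}

The signal may depend on $W$ in any causal way, and it may contain other randomness.

System \eqref{NLF} is of this form when $b,\rho,\tilde\rho$ are Lipschitz, $h$ is locally bounded, and (iii) and \eqref{sub} hold. Indeed, we may assume $\alpha>0$. Let $\Sigma=(\rho,\tilde\rho)$ and $w=(W^0,B^0)$, and let $\Gamma=\Sigma^+\tilde\rho$, where $\Sigma^+$ is the pseudoinverse. By \eqref{sub}, $\Sigma\Gamma=\tilde\rho$ and $\Gamma$ has norm at most $\alpha$. With new independent Brownian motions $W^1$ and $B$, put $X=U$ and
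\[
\d W=\alpha^{-1}\Gamma^*(U)\,\d w+\big(I-\alpha^{-2}\Gamma^*\Gamma(U)\big)^{1/2}\d W^1 .
\]
Then (i) and (ii) hold. The pairs $(U,\alpha W+\kappa B)$ and $(U,B^0)$ solve the same well-posed martingale problem, so they have the same law.

\smallskip
We write $\PP_\mu=\int\PP_x\,\mu(\d x)$ and $\PP=\PP_m$. The norm of $L^p(m)$ is $\|\cdot\|_p$, and $m(f;D)=\int_Df\,\d m$. For a signed measure, $\|\mu\|=\sup_{|\phi|\le1}|\mu(\phi)|$. The filter is $\pi_t^\mu=\PP_\mu(X_t\in\cdot\,|\,V_s,\,s\le t)$, and $\pi^x_t=\pi_t^{\delta_x}$. Its dependence on the initial state is measured by
\begin{equation}\label{Delta}
\Delta(t)=\sup_{|\phi|\le1}\E\big|\pi^{X_0}_t(\phi)-\pi^m_t(\phi)\big| .
\end{equation}
Each result below uses one of the following hypotheses on the signal.

\begin{ass}\label{AR}
The signal is absolutely regular:
\[
\beta(t):=\int\|P_t(x,\cdot)-m\|\,m(\d x)\longrightarrow0 .
\]
\end{ass}

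\begin{ass}\label{GE}
There are $\U\ge1$ with $m(\U)<\infty$ and $\epsilon(t)\to0$ such that $|P_tf-m(f)|\le\epsilon(t)\,\U$ whenever $|f|\le\U$. Moreover $\E e^{aA_t}\le Ce^{Ct}$ for some $a,C>0$ and all $t$.
\end{ass}

\begin{ass}\label{HC}
The sensor $h$ is bounded, and there is $\tau>0$ such that $\|P_\tau f\|_4\le\|f\|_2$ for all $f$.
\end{ass}

The first part of Assumption \ref{GE} is the usual form of geometric ergodicity \cite{MT}. It implies Assumption \ref{AR}, and by submultiplicativity $\epsilon(t)$ can be taken exponentially small. The second part holds for bounded $h$. For a symmetric semigroup, the inequality in Assumption \ref{HC} follows from a logarithmic Sobolev inequality \cite{Gross}.

Let $\A$ be the set of priors $\mu$ with $\|\mu P_t-m\|\to0$. Under Assumption \ref{AR} it contains every $\mu\ll m$, and for an aperiodic Harris recurrent signal it contains every prior.

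All three assumptions imply strong mixing:
\begin{equation}\label{mix}
\beta_0(t):=\sup_D\|P_t\one_D-m(D)\|_1\longrightarrow0 .
\end{equation}
This is clear for the first two. For the third, expand $\|1+\delta P_\tau f\|_4\le\|1+\delta f\|_2$ to second order in $\delta$, for bounded $f$ with $m(f)=0$. This gives $\|P_\tau f\|_2\le3^{-1/2}\|f\|_2$, and hence $\beta_0(t)\le3^{-\lfloor t/\tau\rfloor/2}$.

\subsection{The backward equation}

Define
\[
Q_t=\exp\Big\{\frac1\kappa\int_0^th(X_s)\cdot\d B_s+\frac{A_t}{2\kappa^2}\Big\},\qquad\d\tP_x=Q_t^{-1}\,\d\PP_x\ \text{ on }\F_t,
\]
and $\tP=\int\tP_x\,m(\d x)$. Apply the Cameron--Martin theorem conditionally on $(X,W)$. It shows that $\tP_x$ is a probability under which $(X,W)$ keeps its law and $V=\alpha W+\kappa\tilde B$, where $\tilde B$ is a Brownian motion independent of $(X,W)$. Moreover
\begin{equation}\label{Qmom}
\tE_x[Q_t^q\,|\,X,W]=\exp\Big\{\frac{q(q-1)}{2\kappa^2}A_t\Big\},\qquad q\in\R .
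\end{equation}
In particular, under $\tP$ the path $V$ on $[0,t]$ has the Wiener law $\gamma_t$ and is independent of $X_0$.

Choose a jointly measurable kernel $L_t^v(x,\d y)$ such that
\[
\PP_x(X_t\in\d y,\ V\in\d v)=L_t^v(x,\d y)\,\gamma_t(\d v).
\]
We write $L_t=L_t^V$, and $L_{s,t}$ for $L_{t-s}$ evaluated at the increments of $V$ on $[s,t]$. Then
\begin{equation}\label{FK}
L_tf(x)=\tE_x[f(X_t)Q_t\,|\,V_s,\,s\le t],\qquad\pi^\mu_t(\phi)=\frac{\mu(L_t\phi)}{\mu(L_t1)} .
\end{equation}
The Markov property and the invariance of $m$ give
\begin{equation}\label{cocycle}
L_t=L_sL_{s,t}\ \text{ a.s.},\qquad\tE\,m(L_tf)=m(f),\qquad\tE\|L_tf\|_1\le\|f\|_1 .
\end{equation}
Under $\tP$ the factors $L_s$ and $L_{s,t}$ are independent.

For the scalar system \eqref{NLF} with regular coefficients and additive noise, \cite[Theorem 3.2]{BCH} identifies $L_{t,T}\phi(x)$ with $Y_t$ in the FBDSDE
\[
\left\{\begin{aligned}
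\d\bar X_s&=b(\bar X_s)\,\d s+\sigma\,\d\bar W_s,&\bar X_t&=x,\\
-\d Y_s&=\Big(h(\bar X_s)Y_s+\frac{\tilde\rho}{\sigma}Z_s\Big)\d\overleftarrow V_s-Z_s\,\d\bar W_s,\quad&Y_T&=\phi(\bar X_T).
\end{aligned}\right.
\]
Here $\bar W$ and $V$ are independent Brownian motions. The adjoint FBDSDE of \cite{BCH} describes the density of $\mu L_t$. We work with \eqref{FK} directly, so we need no regularity.

\subsection{Gaussian inequalities}

The following results are due to Nelson \cite{Nelson} and Borell \cite{Borell}. The two-function form of Borell's inequality is stated in \cite{MORSS}.

\begin{prop}\label{gauss}
Let $W,\tilde B$ be independent Brownian motions on $[0,T]$, and let $V=\alpha W+\kappa\tilde B$. Let $F,G\ge0$ be measurable functions of a path.
\begin{enumerate}
\item[(a)] If $1<r\le q<\infty$ and $r-1\ge\alpha^2(q-1)$, then $\|\E[F(W)|V]\|_{L^q}\le\|F(W)\|_{L^r}$.
\item[(b)] With $s=1-\alpha$, we have $\E[F(W)G(V)]\ge(\E F(W)^s)^{1/s}(\E G(V)^s)^{1/s}$.
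\end{enumerate}
\end{prop}

Under $\tP_x$, a function of $(X,W)$ is conditionally independent of $V$ given $W$. We may therefore condition such a function on $W$ and then apply Proposition \ref{gauss}.

\section{The Backward Equation and Filter Stability}\label{sec:main}

We first transfer the Gaussian inequalities to the operator $L_t$. Next we show that the normalized backward solution is uniformly integrable over all time horizons, and we deduce forgetting. We then turn to total variation, and collect the main result at the end.

\subsection{Smoothing and cancellation}

\begin{lem}\label{smooth}
For each $p>1$ there is $r=r(p,\alpha)\in(1,p)$ with the following property. Let $\xi\in\{0,1\}$ be a function of $(X_s)_{s\le T}$ that vanishes when $A_T>M$. Put
\[
Kf(x)=\tE_x[\xi f(X_T)Q_T\,|\,V_s,\,s\le T].
\]
Then, with $C=C(p,\alpha,M)$,
\[
\big(\tE|Kf(x)|^p\big)^{1/p}\le C\,\big(\E_x[\xi|f(X_T)|^r]\big)^{1/r}.
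\]
\end{lem}

\pf Since $\alpha<1$, we can choose $1<a<r<p<q$ with $r-a\ge\alpha^2(q-a)$. Let $a'$ be the conjugate exponent of $a$. The conditional H\"older inequality gives
\[
|Kf(x)|\le\tE_x[\xi|f(X_T)|^a\,|\,V]^{1/a}\;\tE_x[\xi Q_T^{a'}\,|\,V]^{1/a'} .
\]
By Proposition \ref{gauss}(a) with exponents $r/a$ and $q/a$, the first factor has $L^q$ norm at most $(\E_x[\xi|f(X_T)|^r])^{1/r}$. By \eqref{Qmom} and Jensen's inequality, every moment of the second factor is bounded in terms of $p,\alpha,M$ and the order of the moment. H\"older's inequality completes the proof. \eop

Under Assumption \ref{AR} we use this lemma for a particular $\xi$. Fix $T$ with $\beta(T)<2$. The law of $(X_0,X_T)$ is then not singular with respect to $m\otimes m$. Hence there are $M$ and a set $G\subset S\times S$ on which this law is at most $M\,m\otimes m$, and such that
\begin{equation}\label{xi}
\xi=\one\{(X_0,X_T)\in G,\ A_T\le M\}\quad\text{satisfies}\quad\E\xi>0 .
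\end{equation}
For this $\xi$, Lemma \ref{smooth} gives
\begin{equation}\label{Kbound}
\big(\tE|Kf(x)|^p\big)^{1/p}\le C\|f\|_r\qquad\text{for $m$-a.e.\ }x .
\end{equation}
We denote by $\xi_k$ the same indicator computed on $[kT,(k+1)T]$.

\begin{lem}\label{pos}
(a) If $f\ge0$ and $P_Tf(x)>0$, then $L_Tf(x)>0$ a.s.

\noindent(b) Assume \eqref{mix} and let $0<\eta<1$. For every sufficiently large $T$ there is $s>0$ such that
\[
\PP(H\cap\{X_T\in D\})\ge s
\]
whenever $m(D)\ge\eta$, $H\in\sigma(X_0,V_u:u\le T)$ and $\PP(H)\ge\eta$.
\end{lem}

\pf Apply Proposition \ref{gauss}(b) to $F=\PP_x(X_T\in D\,|\,W)$, and use $F^{1-\alpha}\ge F$. For $H\in\sigma(X_0,V_u:u\le T)$ we get
\begin{equation}\label{rev}
\tP_x(H\cap\{X_T\in D\})\ge\big(\tP_x(H)\,P_T(x,D)\big)^{1/(1-\alpha)} .
\end{equation}
For $D=\{f>0\}$ and $H=\{L_Tf(x)=0\}$ the left side vanishes, which proves (a).

For (b), take $T$ so large that $\beta_0(T)\le\eta^2/4$. The set $S_D=\{x:P_T(x,D)\ge\eta/2\}$ has $m(S_D^c)\le\eta/2$. So $H'=H\cap\{X_0\in S_D\}$ has $\PP(H')\ge\eta/2$. Since $\PP$ and $\tP$ are equivalent on $\F_T$, we have $\tP(H')\ge s_1$, where $s_1>0$ does not depend on $H$ or $D$. By \eqref{rev} and Jensen's inequality,
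\[
\tP(H'\cap\{X_T\in D\})\ge(\eta s_1/2)^{1/(1-\alpha)} .
\]
A second use of the equivalence gives the claim. \eop

If $h$ is bounded, \eqref{Qmom} and the Cauchy--Schwarz inequality give $\PP(E)^2\le C\tP(E)$ and $\tP(E)^2\le C\PP(E)$ on $\F_T$, with $C=\exp(T\|h\|_\infty^2/\kappa^2)$. In that case $s$ depends only on $\eta,T,\alpha$ and $\|h\|_\infty$.

\begin{lem}\label{cancel}
Assume \eqref{mix}, and let $M\ge1$ and $0<\eta<1$. For every sufficiently large $T$ there is $c\in(0,1]$ such that
\[
\tE\|L_Tg-cL_T\ell\|_1\le\|g\|_1-c/2
\]
for all $g\in L^1(m)$ with $m(g\ge\eta)\ge\eta$, and all $\ell\ge0$ with $m(\ell)=1$ and $m(\ell;\ell>M)\le1/8$.
\end{lem}

\pf Let $D=\{g\ge\eta\}$. We have $\|g\|_1=\|\eta\one_D\|_1+\|g-\eta\one_D\|_1$, so by \eqref{cocycle} it suffices to treat $g=\eta\one_D$. Take $T$ and $s\le1$ from Lemma \ref{pos}(b) for the parameter $\min(\eta,1/(8M))$, and put $c=\eta s/2$.

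Let $H=\{L_Tg(X_0)<cL_T\ell(X_0)\}$. Then
\[
\eta\,\PP(H\cap\{X_T\in D\})=\tE[L_Tg(X_0);H]\le c\,\tE L_T\ell(X_0)=c<\eta s .
\]
Therefore $\PP(H)<1/(8M)$, and
\[
\tE[L_T\ell(X_0);H]=\E[\ell(X_T);H]\le m(\ell;\ell>M)+M\PP(H)\le1/4 .
\]
Using $|u|=u+2u^-$, we conclude that
\[
\tE\|L_Tg-cL_T\ell\|_1\le m(g)-c+2c\,\tE[L_T\ell(X_0);H]\le\|g\|_1-c/2 .
\]
\eop

\subsection{Uniform integrability of the backward solution}

The normalized backward solution $\ell_t=L_t1/m(L_t1)$ is the density, with respect to $m$, of the law of $X_0$ given $\{V_s:s\le t\}$. Let $\PP_\mu^V$ denote the law of the whole path $(V_t)_{t\ge0}$ under $\PP_\mu$, and let $\PP^V=\PP_m^V$.

\begin{thm}\label{UI}
Under Assumption \ref{AR},
\begin{equation}\label{ui}
\lim_{M\to\infty}\ \sup_{t}\ \E\,m(\ell_t;\ell_t>M)=0 .
\end{equation}
Consequently the law of $(X_0,(V_t)_{t\ge0})$ has a density $\ell_\infty$ with respect to $m\otimes\PP^V$.
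\end{thm}

\pf Take $T$ and $\xi$ as in \eqref{xi}, and write $L=L_T$.

\smallskip
\noindent(\textbf{i}) \emph{One step.} Let $f\ge0$ with $m(f)=1$, and define $\d\PP^f=f(X_T)\,\d\PP$ on $\F_T$. Put
\[
i=\log^+f(X_T),\qquad i'=\log^+\frac{Lf(X_0)}{m(Lf)} .
\]
We claim that there are $\theta\in(0,1)$ and $C$, independent of $f$, such that
\begin{equation}\label{step}
\E^f\big(i'-\theta^{\xi}i-\log^+Q_T\big)^+\le C .
\end{equation}
Under $\PP^f$ the pair $(X_0,V)$ has density $Lf$ with respect to $m\otimes\gamma_T$, and $V$ has density $m(Lf)$ with respect to $\gamma_T$. Hence
\begin{equation}\label{two}
\E^f\frac1{m(Lf)}\le1,\qquad\E^f\frac{Lf(X_0)}{f(X_T)Q_T}\le\tE Lf(X_0)=1 .
\end{equation}
Since $\log^+u\le u$, these two bounds prove \eqref{step} on the event $\{\xi=0\}$.

On $\{\xi=1\}$ we cut $f$ into slices. For $j=0,1,\dots$ let $f^{(j)}=f\one\{\lceil\log^+f\rceil=j\}$. Let $r\in(1,2)$ be the exponent of \eqref{Kbound} for $p=2$. Since $f^{(j)}\le e^j$ and $m(f^{(j)})\le1$, we have $\|f^{(j)}\|_r\le e^{j(1-1/r)}$. By the Cauchy--Schwarz inequality and \eqref{Kbound},
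\[
\begin{aligned}
\E^f\big[\xi\,Lf(X_0)^{1/2};\lceil i\rceil=j\big]&=\tE\big[Lf(X_0)^{1/2}Kf^{(j)}(X_0)\big]\\
&\le\big(\tE\,Kf^{(j)}(X_0)^2\big)^{1/2}\le Ce^{j(1-1/r)} .
\end{aligned}
\]
Because $r<2$, we can choose $\theta$ with $2(1-1/r)<\theta<1$. Summing over $j$ gives
\[
\E^f\big[\xi\,\big(e^{-\theta i}Lf(X_0)\big)^{1/2}\big]\le C .
\]
Together with the first bound in \eqref{two}, this proves \eqref{step} on $\{\xi=1\}$.

\smallskip
\noindent(\textbf{ii}) \emph{Iteration.} Fix $N$. For $0\le k\le N$ put
\[
f_k=\frac{L_{kT,NT}1}{m(L_{kT,NT}1)},\qquad i_k=\log^+f_k(X_{kT}).
\]
Then $i_N=0$ and $f_0=\ell_{NT}$. Condition on the increments of $V$ on $[(k+1)T,NT]$. By stationarity and the Markov property, the shifted path of the model on $[kT,(k+1)T]$ then has law $\PP^{f_{k+1}}$. By \eqref{cocycle}, $f_k$ is the normalization of $L_{kT,(k+1)T}f_{k+1}$. So \eqref{step} yields
\[
i_k\le\theta^{\xi_k}i_{k+1}+\zeta_k,\qquad\zeta_k\ge0,\qquad\E\zeta_k\le C+\E\log^+Q_T .
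\]
The last bound is finite because $h\in L^2(m)$, and it does not depend on $k$ or $N$.

The stationary signal is mixing. By the ergodic theorem, $k^{-1}(\xi_0+\dots+\xi_{k-1})\to q:=\E\xi>0$ a.s. Thus
\[
\Theta=\sup_{k\ge0}\theta^{\xi_0+\dots+\xi_{k-1}-qk/2}
\]
is a.s.\ finite, and it does not depend on $N$. Iterating the recursion, we obtain
\[
\log^+\ell_{NT}(X_0)\le\sum_{k<N}\theta^{\xi_0+\dots+\xi_{k-1}}\zeta_k\le\Theta\sum_{k<N}\theta^{qk/2}\zeta_k .
\]
The last sum has bounded mean. Hence the variables $\ell_{NT}(X_0)$, $N\ge1$, are tight under $\PP$.

Now $\PP(\ell_t(X_0)>M)=\E\,m(\ell_t;\ell_t>M)$. Under $m\otimes\PP^V$, the process $\ell_t$ is the martingale of densities of the laws of $(X_0,(V_s)_{s\le t})$. We have shown that it is uniformly integrable along $t=NT$. It is therefore closed, and both assertions follow. \eop

\begin{cor}\label{equiv}
Under Assumption \ref{AR}, the laws $\PP_\mu^V$, $\mu\in\A$, are mutually absolutely continuous.
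\end{cor}

\pf There is a Borel set $S_1$ with $m(S_1)=1$ such that $\d\PP_y^V=\ell_\infty(y,\cdot)\,\d\PP^V$ for $y\in S_1$. Set $\ell_\infty=0$ off $S_1$. Split a path at time $s$ into its past $v$ and its later increments $v'$. For any prior $\mu$, the measure $\PP_\mu(V\in\cdot\,,X_s\in S_1)$ has density
\[
\mu\big(L_s^v[\ell_\infty(\cdot,v')]\big)
\]
with respect to $\gamma_s\otimes\PP^V$.

Let $\mu,\nu\in\A$, and put $O_s=\{v':m(\ell_\infty(\cdot,v')>0)>\|\mu P_s-m\|\}$. Since $m(\ell_\infty(\cdot,v'))=1$ for $\PP^V$-a.e.\ $v'$, we have $\PP^V(O_s)\to1$. For $v'\in O_s$ the density above is positive for a.e.\ $v$, by Lemma \ref{pos}(a). If $\PP_\mu^V(E)=0$, the set $E\cap\{v'\in O_s\}$ is therefore null for $\gamma_s\otimes\PP^V$. Hence
\[
\PP_\nu^V(E)\le\PP_\nu(X_s\notin S_1)+\PP^V_{\nu P_s}(O_s^c)\le2\|\nu P_s-m\|+\PP^V(O_s^c).
\]
The right side tends to zero as $s\to\infty$. \eop

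\subsection{Forgetting of the initial state}

For $|\phi|\le1$ define
\[
d(t,\phi)=\tE\min_{c\in\R}\|L_t\phi-cL_t1\|_1\le1 .
\]
Since $|L_t\phi|\le L_t1$, the minimum is attained at a measurable $c_*\in[-1,1]$. By \eqref{cocycle}, $d(t,\phi)$ is nonincreasing in $t$. The expectation in \eqref{Delta} equals $\tE\|L_t\phi-\pi_t^m(\phi)L_t1\|_1$, and
\[
|c_*-\pi^m_t(\phi)|\,m(L_t1)\le\|L_t\phi-c_*L_t1\|_1 .
\]
It follows that
\begin{equation}\label{Dd}
\Delta(t)\le2\sup_{|\phi|\le1}d(t,\phi).
\end{equation}

\begin{thm}\label{forget}
Under Assumption \ref{AR}, $\Delta(t)\to0$ as $t\to\infty$.
\end{thm}

\pf Fix $\delta\in(0,1)$. By \eqref{ui} there is $M\ge1$ such that
\[
\PP\big(m(\ell_t;\ell_t>M)>\delta/16\big)\le\delta/8\qquad\text{for all }t .
\]
Take $T$ and $c$ from Lemma \ref{cancel} for this $M$ and $\eta=\delta/(32M)$.

Suppose that $d(t,\phi)\ge\delta$, and put $g=(L_t\phi-c_*L_t1)/m(L_t1)$. Then $|g|\le2\ell_t$ and $\E\|g\|_1=d(t,\phi)$, so $\PP(\|g\|_1\ge\delta/2)\ge\delta/4$. Thus, with $\PP$-probability at least $\delta/8$,
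\[
\|g\|_1\ge\delta/2\qquad\text{and}\qquad m(\ell_t;\ell_t>M)\le\delta/16 .
\]
On this event we have $m(g^+)\ge\delta/4$, after changing the sign of $g$ if necessary. Hence $m(g^+;\ell_t\le M)\ge\delta/8$. Since $g\le2M$ on $\{\ell_t\le M\}$, we get $m(g\ge\delta/16)\ge\delta/(32M)$. So Lemma \ref{cancel} applies to $g$ and $\ell_t$.

Let $L'$ be an independent copy of $L_T$ with Wiener input. By \eqref{cocycle}, $L_{t+T}$ has the law of $L'L_t$ under $\tP$. We use Lemma \ref{cancel} on the above event and the contraction in \eqref{cocycle} off it, and find
\[
d(t+T,\phi)=\tE\Big[m(L_t1)\min_{c'}\|L'g-c'L'\ell_t\|_1\Big]\le d(t,\phi)-\frac{c\delta}{16}.
\]
Neither $T$ nor $c$ depends on $t$ or $\phi$. Since $d\le1$, we obtain $d(nT,\phi)<\delta$ for all $\phi$ once $n>16/(c\delta)$. The theorem follows from \eqref{Dd}. \eop

To obtain a rate, we replace \eqref{ui} by an inequality of Lasota--Yorke type \cite{LY}.

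\begin{lem}\label{LYlem}
Under Assumption \ref{GE} or \ref{HC}, there are $p>1$, $T>0$, $\lambda<1$, $C$, and a weight $w\ge1$ with $m(w)<\infty$, such that the norm $N(f)=m(w|f|^p)^{1/p}$ satisfies
\begin{equation}\label{LYineq}
\tE N(L_Tf)\le\lambda N(f)+C\|f\|_1 .
\end{equation}
\end{lem}

\pf For $1<r<p$ and $\delta>0$ we have $\|f\|_r\le\delta\|f\|_p+C_\delta\|f\|_1$. It therefore suffices to prove \eqref{LYineq} with $\|f\|_r$ in place of $\|f\|_1$, for some $r\in(1,p)$.

\smallskip
\noindent(\textbf{i}) Let Assumption \ref{HC} hold. Take $p=2$, $w=1$ and $T=\tau$. Lemma \ref{smooth} with $\xi=1$ gives
\[
\tE\|L_\tau f\|_2^2\le C\,\big\|P_\tau|f|^r\big\|_{2/r}^{2/r}.
\]
Interpolation between the bounds $L^1\to L^1$ and $L^2\to L^4$ shows that $P_\tau$ is a contraction from $L^s$ to $L^{2/r}$ for some $s\in(1,2/r)$. Thus $\tE\|L_\tau f\|_2\le C\|f\|_{rs}$ with $rs<2$, as required.

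\smallskip
\noindent(\textbf{ii}) Let Assumption \ref{GE} hold. Take $T$ and $\xi$ as in \eqref{xi}. Put $\psi(x)=\E_x\xi$, $q=m(\psi)>0$, and $u=1+q\,\U/(2m(\U))$. For a sufficiently large integer $j$, Assumption \ref{GE} gives
\[
\E_x[(1-\xi_{j-1})u(X_{jT})]\le1-P_{(j-1)T}\psi(x)+\frac{q\,P_{jT}\U(x)}{2m(\U)}\le(1-q/2)\,u(x).
\]
By iteration, $\PP(\xi_0=\dots=\xi_{n-1}=0)$ decays exponentially in $n$. Define
\[
\chi_k=(1-\xi_k)\exp\Big\{\frac{p(p-1)}{2\kappa^2}\big(A_{(k+1)T}-A_{kT}\big)\Big\}.
\]
Fix $p$ close enough to $1$. The Cauchy--Schwarz and Jensen inequalities and the bound on $\E e^{aA_t}$ then show that $\E[\chi_0\cdots\chi_{n-1}]$ decays exponentially. So for some $\lambda_0<1$ the function
\[
w(y)=\sum_{n\ge0}\lambda_0^{-n}\,\E[\chi_0\cdots\chi_{n-1}\,|\,X_{nT}=y]
\]
is integrable, and $w\ge1$. By stationarity and the Markov property,
\[
\E[w(X_0)\chi_0F(X_T)]\le\lambda_0\,m(wF)\qquad\text{for all }F\ge0 .
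\]
Write $L_T=K+R$, with $K$ as in Lemma \ref{smooth}. Jensen's inequality and \eqref{Qmom} give $\tE|Rf(x)|^p\le\E_x[\chi_0|f(X_T)|^p]$. Hence $\tE N(Rf)^p\le\lambda_0N(f)^p$. By \eqref{Kbound}, $\tE N(Kf)^p\le C\,m(w)\|f\|_r^p$. Taking $p$-th roots and adding the two bounds proves the lemma. \eop

The next proof adapts two devices from the theory of Markov chains: the weighted norm of Hairer and Mattingly \cite{HM}, and the square root construction of \cite{HMS}.

\begin{thm}\label{exp}
Under Assumption \ref{GE} or \ref{HC}, there are $C,c>0$ such that $\Delta(t)\le Ce^{-ct}$ for all $t$. Under Assumption \ref{HC}, the constants depend only on $\alpha$, $\|h\|_\infty$ and $\tau$.
\end{thm}

\pf Iterate \eqref{LYineq}, using \eqref{cocycle}. We find $C_0\ge1$ such that, for all large multiples $T'$ of $T$,
\begin{equation}\label{LY2}
\tE N(L_{T'}f)\le\tfrac14N(f)+C_0\|f\|_1 .
\end{equation}
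Call $f\ne0$ \emph{tame} if $N(f)\le6C_0\|f\|_1$.

Let $g$ and $\ell\ge0$ be tame, with $\|g\|_1=\|\ell\|_1=1$ and $m(g^+)\ge1/2$. Both have $L^p$ norm at most $6C_0$. Hence
\[
m(\ell;\ell>M)\le(6C_0)^pM^{1-p},\qquad\tfrac14\le m(g;g\ge\tfrac14)\le6C_0\,m(g\ge\tfrac14)^{1-1/p}.
\]
So $g$ and $\ell$ satisfy the hypotheses of Lemma \ref{cancel}, with $M$ and $\eta$ depending only on $C_0$ and $p$. Fix $T'$ for which both \eqref{LY2} and that lemma hold. Let $c_0$ be the constant given by the lemma, and write $L=L_{T'}$.

Put $\varepsilon=c_0/14$ and $\|f\|_*=\|f\|_1+(\varepsilon/C_0)N(f)$. From \eqref{cocycle} and \eqref{LY2} we obtain
\begin{equation}\label{star}
\begin{aligned}
\tE\|Lf\|_*&\le(1+\varepsilon)\|f\|_*&&\text{for every }f,\\
\tE\|Lf\|_*&\le(1-2\varepsilon)\|f\|_*&&\text{if $f$ is not tame}.
\end{aligned}
\end{equation}
The second line uses $3C_0\|f\|_1\le N(f)/2$ and $\varepsilon\le1/8$. For $g$ and $\ell$ as above, Lemma \ref{cancel} and \eqref{LY2} give
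\begin{equation}\label{star2}
\tE\|Lg-c_0L\ell\|_*\le1-\frac{c_0}2+5\varepsilon=1-2\varepsilon\le(1-2\varepsilon)\|g\|_* .
\end{equation}

For $f$ and $\ell\ge0$ of finite norm, with $\ell\neq0$, define
\[
\Phi(f,\ell)=\min_{c\in\R}\|f-c\ell\|_*,\qquad\Psi(f,\ell)=\big(\Phi(f,\ell)\,\|\ell\|_*\big)^{1/2}.
\]
Let $g=f-c\ell$ attain the minimum, so that $\Phi(Lf,L\ell)=\Phi(Lg,L\ell)$. Consider the two factors $\Phi$ and $\|\ell\|_*$ when $L$ is applied. By \eqref{star}, the mean of each is multiplied by at most $1+\varepsilon$. If $\ell$ is not tame, the mean of the second is multiplied by at most $1-2\varepsilon$. If $\ell$ is tame, the same is true of the first. This follows from \eqref{star} when $g$ is not tame, and from \eqref{star2}, after scaling and a change of sign, when it is. The Cauchy--Schwarz inequality therefore gives
\[
\tE\Psi(Lf,L\ell)\le\sqrt{(1+\varepsilon)(1-2\varepsilon)}\;\Psi(f,\ell)\le\sqrt{1-\varepsilon}\;\Psi(f,\ell).
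\]

If $|f|\le\ell$, then $\Phi(f,\ell)\le\|\ell\|_*$ and so $\Phi\le\Psi$. Starting from $(\phi,1)$ and using the independence in \eqref{cocycle}, we get
\[
d(nT',\phi)\le\tE\Psi(L_{nT'}\phi,L_{nT'}1)\le(1-\varepsilon)^{n/2}\|1\|_* .
\]
The estimate now follows from \eqref{Dd} and the monotonicity of $d$. Under Assumption \ref{HC}, the constants in \eqref{mix} and in Lemmas \ref{smooth}, \ref{pos}, \ref{cancel} and \ref{LYlem} depend only on $\alpha$, $\|h\|_\infty$ and $\tau$. \eop

\subsection{The adjoint problem and total variation}

We now ask when the measures $\mu L_t$, after normalization, merge in total variation. Let $s(t)$ be the expected mass, under $\PP$, of the part of $\pi_t^{X_0}$ that is singular with respect to $\pi_t^m$.

\begin{thm}\label{TV}
Under Assumption \ref{AR} or \ref{HC}, $\E\|\pi_t^{X_0}-\pi_t^m\|\to0$ if and only if $\inf_{t>0}s(t)=0$.
\end{thm}

\pf Necessity follows from $2s(t)\le\E\|\pi_t^{X_0}-\pi_t^m\|$.

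For sufficiency fix $u>0$. Let $J(y,\cdot)$ be the law of $(X_u,(V_s)_{s\le u})$ under $\PP_y$, and put $\lambda=mJ$. The laws of $(V_s)_{s\le u}$ under $\PP_y$ and $\PP$ are equivalent. Hence $s(u)$ is the mass of the singular part of $m(\d y)J(y,\d z)$ with respect to $m\otimes\lambda$. Truncating the density of the absolutely continuous part at level $M$, we can write
\[
J(y,\d z)=k_M(y,z)\,\lambda(\d z)+J_M(y,\d z),\qquad0\le k_M\le M .
\]
Here $J_M$ is a nonnegative kernel whose total mass $r_M(y)$ satisfies $m(r_M)\to s(u)$ as $M\to\infty$.

By \eqref{cocycle}, the filters at time $t+u$ are the conditional laws of the first coordinate given the second under $\pi_t^{X_0}J$ and $\pi_t^mJ$. For any two laws on a product space, the mean distance between their conditional laws is at most twice their distance. Since $\E\pi_t^{X_0}(r_M)=\E\pi_t^m(r_M)=m(r_M)$, we obtain
\[
\E\|\pi^{X_0}_{t+u}-\pi^m_{t+u}\|\le2\,\E\|\pi_t^{X_0}J-\pi_t^mJ\|\le2M\Delta(t)+4m(r_M).
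\]
Let $t\to\infty$ and use Theorem \ref{forget} or \ref{exp}. Then let $M\to\infty$ and take the infimum over $u$. \eop

There are two simple cases. Suppose that, for some $t$ and $m$-a.e.\ $x$, $\pi_t^x$ a.s.\ has a density with respect to one fixed $\sigma$-finite measure. Since $\pi_t^m=\int\pi_t^x\,\ell_t(x)\,m(\d x)$ and $\ell_t>0$, we then have $s(t)=0$. If instead $\alpha=0$, the law of $(X_0,X_t,V)$ is equivalent to the product of the law of $(X_0,X_t)$ and $\gamma_t$, so $s(t)\le\beta(t)/2$. This recovers, for $h\in L^2(m)$, the convergence in the mean in van Handel's theorem \cite{vH09}.

The criterion can fail for every positive correlation. The example uses the fact, observed by Scheutzow \cite{Sch}, that the initial segment of a delay equation can be reconstructed from quadratic variations. In our example the signal alone reveals nothing, and the reconstruction needs the measurement.

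\begin{thm}\label{counter}
For every $0<\alpha<1$ there is a model with $h=0$ and $\sup_x\|P_t(x,\cdot)-m\|\le Ce^{-t/2}$ such that, for all priors $\mu,\nu$ and all $t$,
\[
\|\pi_t^\mu-\pi_t^\nu\|=\|\mu-\nu\|\qquad\text{a.s.}
\]
\end{thm}

\pf Let $\mathbb T=\R/2\pi\mathbb Z$, $l=2$ and $e(u)=(\cos u,\sin u)$. Consider
\[
\d U_t=e(U_{t-1})\cdot\d W_t,\qquad V_t=\alpha W_t+\kappa B_t .
\]
The signal is the segment $X_t=(U_{t+s})_{-1\le s\le0}$, with values in $S=C([-1,0];\mathbb T)$. The equation is solved successively on unit intervals, and Assumption \ref{model}(i),(ii) hold.

Since $|e|=1$, L\'evy's theorem shows that $(U_t)_{t\ge0}$ is a Brownian motion on $\mathbb T$ for every initial segment. Let $m$ be the law of a Brownian segment with uniform starting point. Then $m$ is invariant. For $t\ge1$, $\|P_t(x,\cdot)-m\|$ is the distance from the law of $U_{t-1}$ to the uniform law, which is at most $Ce^{-t/2}$.

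On the other hand,
\[
\langle U,V\rangle_t=\alpha\int_0^te(U_{s-1})\,\d s .
\]
Under every $\PP_x$, the increments of this covariation are a.s.\ limits of the same sums along dyadic partitions. The map $e$ is injective. So the paths of $U$ and $V$ on an interval $[a,b]\subset[0,t]$ determine $U$ on $[a-1,b-1]$. Starting from $X_t$ and repeating this step, we find a measurable map $F_t$ such that
\[
X_0=F_t\big(X_t,(V_s)_{s\le t}\big)\qquad\PP_x\text{-a.s.\ for every }x .
\]

Since $h=0$, $V$ is independent of $X_0$, and $\pi_t^\mu=\int\pi^x_t\,\mu(\d x)$. This gives $\|\pi_t^\mu-\pi_t^\nu\|\le\|\mu-\nu\|$. The map $F_t(\cdot,V)$ a.s.\ sends $\pi_t^\mu$ to $\mu$ and $\pi_t^\nu$ to $\nu$, which gives the reverse inequality. \eop

This model satisfies Assumption \ref{GE} with $\U=1$. Its filter forgets the initial state exponentially fast on every bounded test function, although filters started from different points remain mutually singular forever.

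\subsection{The main result}

We can now state the main theorem. By \eqref{cocycle}, the filter $\pi^\mu_t$ is, under $\PP_\mu$, a Markov process in the space of probability measures on $S$. Write
\[
\bar\pi_{s,t}(\phi)=\frac{m(L_{s,t}\phi)}{m(L_{s,t}1)}
\]
for the filter that is started from $m$ at time $s$ and ignores the earlier measurements.

\begin{thm}\label{main}
Let Assumptions \ref{model} and \ref{AR} hold.
\begin{enumerate}
\item[(a)] For all $\mu,\nu\in\A$,
\[
\sup_{|\phi|\le1}\E_\mu\big|\pi_t^\mu(\phi)-\pi_t^\nu(\phi)\big|\longrightarrow0\qquad\text{as }t\to\infty .
\]
\item[(b)] The filter has exactly one invariant law with barycenter $m$.
\item[(c)] If Assumption \ref{GE} also holds, there is $c>0$ such that, for every bounded $\phi$ and all $\mu,\nu$ with $\mu(\U)+\nu(\U)<\infty$,
\[
\big|\pi_n^\mu(\phi)-\pi_n^\nu(\phi)\big|=O(e^{-cn})\qquad\PP_\mu\text{-a.s.\ along the integers.}
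\]
\end{enumerate}
All three statements can fail for $\alpha=1$. For every $0<\alpha<1$, statement (a) can fail when the supremum is taken inside the expectation.
\end{thm}

\pf Let $|\phi|\le1$. By the Markov property, $\pi_t^\mu(\phi)$ is the conditional expectation of $L_{s,t}\phi(X_s)/L_{s,t}1(X_s)$ given $\{V_u:u\le t\}$. Put
\[
G(x)=\E_x\big|\pi^x_{t-s}(\phi)-\pi^m_{t-s}(\phi)\big|\in[0,2].
\]
Jensen's inequality gives
\begin{equation}\label{window}
\E_\mu\big|\pi_t^\mu(\phi)-\bar\pi_{s,t}(\phi)\big|\le\mu P_s(G)\le\Delta(t-s)+\|\mu P_s-m\| .
\end{equation}

Take $s=t/2$. By Theorem \ref{forget}, the right side of \eqref{window} tends to zero, and so does the corresponding bound for $\nu$. By Corollary \ref{equiv}, $\PP_\mu^V\ll\PP_\nu^V$. The variables are bounded, so the convergence for $\nu$ also holds in $L^1(\PP_\mu)$, uniformly in $\phi$. This proves (a).

Under the hypotheses of (c), Theorem \ref{exp} shows that the right side of \eqref{window} is exponentially small for both priors, at a rate that does not depend on them. The Borel--Cantelli lemma and Corollary \ref{equiv} give (c).

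For (b), consider the two-sided stationary version of the model. The conditional law of $X_t$ given all increments of $V$ up to time $t$ is a stationary version of the filter, and its barycenter is $m$. This proves existence. Now let $\mathsf M$ be any invariant law with barycenter $m$. Draw $\mu$ from $\mathsf M$, and then draw $X_0$ from $\mu$. Then $X_0$ has law $m$, $\pi_t^\mu$ has law $\mathsf M$, and
\[
\pi_t^\mu(\phi)=\E\big[\pi_t^{X_0}(\phi)\,\big|\,\mu,\,(V_s)_{s\le t}\big].
\]
Thus $\E|\pi_t^\mu(\phi)-\pi_t^m(\phi)|\le\Delta(t)\to0$ for every $|\phi|\le1$. It follows that $\mathsf M$ is the weak limit of the law of $\pi_t^m$, which proves uniqueness.

For $\alpha=1$, take $X_t=X_0+W_t$ on $\mathbb T$, with $h=0$ and $V=W$. The signal is uniformly ergodic, and $\pi_t^\mu$ is the rotation of $\mu$ by $V_t$. So (a) and (c) fail for two distinct point masses. A uniformly random rotation of any $\mu$ gives an invariant law with barycenter $m$, so (b) fails as well. The last assertion is Theorem \ref{counter}. \eop

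\noindent\textbf{Remark.} Theorem \ref{main} applies to every absolutely regular system \eqref{NLF} with Lipschitz $b,\rho,\tilde\rho$ and locally bounded $h\in L^2(m)$ that satisfies \eqref{sub}. Inequality \eqref{window} also has a computational meaning. Let $\mu=m$, and let Assumption \ref{GE} or \ref{HC} hold. To approximate $\pi_t^m(\phi)$ with mean error $\delta$, it is enough to solve the backward equation on a window of length $O(\log(1/\delta))$, uniformly in $t$ and $|\phi|\le1$. Under Assumption \ref{HC}, this length does not depend on the dimension of the state or of the measurement.

\section{Closing Remarks}\label{sec:close}

We have shown that the bound $\alpha<1$, which makes the FBDSDE of filtering well posed, also makes the filter of every absolutely regular signal stable in the mean, provided the sensor is square integrable. The bound cannot be relaxed to $\alpha\le1$, and stability in total variation can fail for any $\alpha>0$. We have not tried to optimize the exponential rates, and we have not treated correlations that approach one or the time discretization of the backward equation. Inequality \eqref{window} suggests that Theorem \ref{exp} can be used to prove error bounds for FBDSDE filters that are uniform in time.

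\end{document}
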